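# What Makes a Stepsize Suitable in Generalized Smooth Minimax Optimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized gradient descent ascent (GDA) divides the primal stepsize by a scalar $S_t$ computed at run time. Its known guarantee for nonconvex strongly-concave problems restricts only the size of the resulting step, and gives $O(\kappa^2\epsilon^{-2})$ iterations. We ask how much the choice of $S_t$ alone can achieve, and show that the answer is $\Theta(\kappa\epsilon^{-2})$. Gradient normalization followed by a short geometric cooldown attains this rate under generalized smoothness. No sequence of primal stepsizes does better, even one chosen with full knowledge of the objective.

The direction in which $S_t$ moves matters. Every rule that moves $S_t$ toward the current gradient norm tolerates steps of order $1/\kappa$. Arbitrary relative fluctuations of size $\delta$ lower the threshold to exactly the order $1/(\kappa+\delta^2\kappa^2)$. We also show that normalizing by the running average of gradient norms costs a factor $\Theta(\sqrt{\log(1/\epsilon)})$.

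## 1. Introduction

Adversarial training and robust learning lead to problems of the form

$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathcal Y}f(x,y),\tag{1}$$

where $\mathcal Y\subseteq\mathbb R^{d_2}$ is closed and convex. We take $f$ to be $\mu$-strongly concave in $y$ and possibly nonconvex in $x$. Write $y^*(x)$ for the maximizer and $\Phi(x)=f(x,y^*(x))$. The goal is a point with $\|\nabla\Phi(x)\|\le\epsilon$.

Xian, Chen and Huang (2024) study (1) under $l_x$-$l_y$-smoothness, which lets the curvature seen by each player grow with that player's gradient. With $v_t=\nabla_xf(x_t,y_t)$ and $u_t=\nabla_yf(x_t,y_t)$, their Generalized GDA is

$$x_{t+1}=x_t-\frac{\eta}{S_t}v_t,\qquad y_{t+1}=\Pi_{\mathcal Y}(y_t+\eta_yu_t).\tag{2}$$

They offer four "suitable" choices of $S_t$: the gradient norm, its running average, a constant, and its exponential average. Their Theorem 4.4 treats all four through one condition, $\eta/S_t=O(\kappa^{-2})$, where $\kappa$ is the dual condition number.

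That condition ignores how $S_t$ changes over time. In smooth minimization this loses nothing, because every sufficiently small step decreases the objective. We ask whether it loses anything in a game, and what the best rule for $S_t$ is.

Our contributions are the following.

- **The optimal rule.** Normalization followed by a geometric cooldown finds an $\epsilon$-stationary point of $\Phi$ in $O(\kappa\,l_x(0)\Delta\epsilon^{-2})$ iterations as $\epsilon\to0$, where $\Delta$ is the initial gap. We prove a matching lower bound for every sequence of primal stepsizes. It covers GDmax too.
- **A structural condition.** Steps of order $1/\kappa$ are safe whenever $S_t$ lies between $S_{t-1}$ and $\|v_t\|$. All four choices have this property. For steps constrained only to a band, we find the stability threshold up to constants. In particular, no condition on size alone can improve on $\kappa^{-2}$.
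- **The cost of the running average.** We reduce its overhead from $\log(1/\epsilon)$ to $\sqrt{\log(1/\epsilon)}$ and show that this is tight.

## 2. Preliminary

### 2.1. Minimax Optimization Algorithms

For Lipschitz smooth problems, Lin et al. (2020a) prove the rate $O(\kappa^2\epsilon^{-2})$ for GDA with a stepsize ratio of order $\kappa^2$. The line-search analysis of Ma et al. (2026) leads to a ratio of the same order. Li et al. (2022) show that a constant ratio of order $\kappa$ is necessary and sufficient for *local* convergence. Ha (2026) shows that a fixed ratio must be of order $\kappa^2$ if strong concavity is weakened to the PL condition. For convex-concave problems, Shugart and Altschuler (2025) make GDA converge by using negative stepsizes.

Faster global rates have been obtained by changing the update directions. Smoothed GDA adds a proximal anchor and attains $O(\kappa\epsilon^{-2})$ (Yang et al., 2022). Nested accelerated methods attain $\tilde O(\sqrt\kappa\,\epsilon^{-2})$ (Lin et al., 2020b), which is nearly optimal among first-order methods (Li et al., 2021; Zhang et al., 2021). These results assume Lipschitz smoothness.

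Under $l_x$-$l_y$-smoothness, the best published deterministic bound we know is that of Xian et al. (2024). Gao and Liu (2026) improve the batch size and the dependence on the failure probability in the stochastic case.

Our analysis starts from a known idea. For continuous-time dynamics with constant rates, a combination of the payoff and the kinetic energy is a Lyapunov function (Brayton and Moser, 1964; Seung, 2019). A changing stepsize can inject energy into this function, and our task is to control that injection.

### 2.2. Counterexamples for Stepsize Rules

Two obstacles already appear for the scalar problem

$$f(x,y)=\frac L2xy-\frac\mu2y^2,\qquad \kappa=L/\mu\ge2,\qquad \Phi(x)=\frac{\kappa L}{8}x^2.\tag{3}$$

**Example 1.** Use the primal step $\bar h/2$ when the gradient norm has just increased, and $3\bar h/2$ otherwise. This looks like a safeguard. However, GDA on (3) is a lightly damped oscillator, and the rule drives it into parametric resonance. For large $\kappa$, the iterates diverge when $\bar h$ is a large constant times $1/(\kappa^2L)$, although either step converges when held fixed. Appendix E proves both claims.

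**Example 2.** At $y=0$ and $x=2\epsilon/(L\sqrt\kappa)$ we have $\nabla_xf=0$ and $|\nabla_yf|=\epsilon/\sqrt\kappa$, yet $|\nabla\Phi|=\sqrt\kappa\,\epsilon/2$. Partial gradients this small therefore do not solve the problem. Yang et al. (2022) close this gap by solving a proximal subproblem. We close it by changing only the stepsize.

### 2.3. Generalized Smoothness

Gradient-dependent smoothness was introduced by Zhang et al. (2019) and extended by Li et al. (2023). We use the following form of the two-player condition.

**Definition 2.1.** Let $l_x,l_y$ be positive, continuous and nondecreasing. A function $f$ is *$l_x$-$l_y$-smooth* if $\nabla f$ is locally Lipschitz and, at almost every $z=(x,y)$,

$$\|\nabla_z\nabla_xf(z)\|\le l_x(\|\nabla_xf(z)\|),\qquad \|\nabla_z\nabla_yf(z)\|\le l_y(\|\nabla_yf(z)\|).$$

Definition 2.5 of Xian et al. (2024) implies this one, by letting their $G_1,G_2$ tend to zero. Our hard instances have globally Lipschitz gradients and satisfy both definitions.

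## 3. Algorithms

**Definition 3.1.** A rule is *tracking* if $S_t\ge\epsilon$ for all $t$, and $S_t$ lies in the closed interval between $S_{t-1}$ and $\|v_t\|$ for all $t\ge1$.

We number the four options as Xian et al. do:

1. $S_t=\max\{\epsilon,\|v_t\|\}$.
2. $S_t=\max\{\epsilon,\frac1{t+1}\sum_{j\le t}\|v_j\|\}$.
3. $S_t\equiv\epsilon$.
4. $S_t=\max\{\epsilon,\beta S_{t-1}+(1-\beta)\|v_t\|\}$, with $0\le\beta<1$ and $S_0=\max\{\epsilon,\|v_0\|\}$.

We have added the floor $\epsilon$ to option (1), since their condition on $\eta/S_t$ also needs $S_t$ bounded below. In option (3), any other constant can be absorbed into $\eta$.

All four rules are tracking. An average moves toward its newest entry, and taking the maximum with $\epsilon\le S_{t-1}$ preserves this. The scalar versions of RMSProp and AdaMax are also tracking when given the same floor.

We measure the dual residual by the regularized gap of Fukushima (1992):

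$$D(x,y)=\max_{y'\in\mathcal Y}\Big\{\langle\nabla_yf(x,y),y'-y\rangle-\frac{\|y'-y\|^2}{2\eta_y}\Big\}.$$

At $(x_t,y_t)$ the maximizer is $y_{t+1}$, so $D_t=D(x_t,y_t)$ needs no extra gradient. Without constraints, $D_t=\eta_y\|u_t\|^2/2$.

> **Algorithm 1** Generalized GDA with cooldown
>
> **Input:** $x_0$, $y_0\in\mathcal Y$, parameters $\eta,\eta_y,\epsilon$, and a tracking rule. Set $\tau=\infty$.
>
> **for** $t=0,1,\dots$ **do**
> 1. Compute $v_t$, $u_t$, $y_{t+1}=\Pi_{\mathcal Y}(y_t+\eta_yu_t)$ and $D_t$.
> 2. If $\tau=\infty$, $\|v_t\|\le\epsilon$ and $D_t\le\eta\epsilon$, set $\tau=t$.
> 3. If $t<\tau$, take $S_t$ from the rule. Otherwise set $S_t=\epsilon(1-\mu\eta_y)^{-(t-\tau)}$.
> 4. Set $x_{t+1}=x_t-(\eta/S_t)v_t$.

Algorithm 1 is an instance of (2). It uses no momentum, anchor or inner loop.

## 4. Convergence Analysis

### 4.1. Main Theorems

We assume that $f$ is defined on $\mathbb R^{d_1}\times U$ for an open convex set $U\supseteq\mathcal Y$.

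**Assumption 4.1.** $\Phi^*=\inf_x\Phi(x)>-\infty$.

**Assumption 4.2.** For every $x$, the function $f(x,\cdot)$ is $\mu$-strongly concave on $U$.

**Assumption 4.3.** The function $f$ is $l_x$-$l_y$-smooth, and $l_x(g)/g^2\to0$ as $g\to\infty$. Either $\mathcal Y=\mathbb R^{d_2}$ or $l_y$ is constant.

If $l_y$ is constant, call its value $L_y$ and put $G_y=\infty$. Otherwise fix any positive $G_y\ge\|u_0\|$ and put $L_y=l_y(2G_y)$. Define

$$\kappa=\frac{L_y}{\mu},\qquad \eta_y=\frac1{4L_y},\qquad \theta=\mu\eta_y=\frac1{4\kappa},\qquad r_y=\frac{G_y}{L_y}.$$

Fix a positive $\Delta\ge\Phi(x_0)-\Phi^*+3D_0/\theta$. No warm start is required, and $D_0=0$ when $y_0=y^*(x_0)$. By Assumption 4.3 we can choose $G_x\ge2\epsilon$ such that

$$32\Delta\,l_x(2g)\le g^2\qquad\text{for all }g\ge G_x.\tag{4}$$

The length of the cooldown is

$$k_\epsilon=1+\lceil4\kappa\ln(1+l_x(4\epsilon)/\mu)\rceil.$$

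#### 4.1.1. Analysis Results of Tracking Rules

**Theorem 4.4.** *Under Assumptions 4.1–4.3, run Algorithm 1 with any tracking rule and*

$$\eta=\frac{\epsilon}{64\kappa\bar L},\qquad \bar L=\max\Big\{l_x(2G_x),\ \frac{\Delta}{r_y^2},\ \frac\epsilon\Delta\Big(\frac{\|v_0\|^2}{S_0}+S_0\Big)\Big\}.$$

*Then $\tau$ is finite,*

$$\sum_{t<\tau}\frac{\max\{\|v_t\|,\epsilon\}^2}{S_t}\le\frac{4\Delta}{\eta},\tag{5}$$

*and $\|\nabla\Phi(x_t)\|\le3\epsilon$ for every $t\ge\tau+k_\epsilon$.*

**Corollary 4.5.** *Let $N=256\kappa\bar L\Delta/\epsilon^2$. Then:*

- *$\tau\le N$ for options (1) and (3);*
- *$\tau\le N+\sqrt{NS_0/((1-\beta)\epsilon)}$ for option (4);*
- *$\tau=O(N\sqrt{\log N})$ for option (2).*

The last entry of $\bar L$ tends to zero with $\epsilon$ for the three adaptive options. For option (3) it equals $(\|v_0\|^2+\epsilon^2)/\Delta$.

#### 4.1.2. Analysis Results of Normalization

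For option (1), the curvature at large gradients affects only lower-order terms.

**Theorem 4.6.** *Under Assumptions 4.1–4.3, run Algorithm 1 with option (1) and $\eta=r/(4\kappa)$, where*

$$\frac1r=\max\Big\{64\max_{\epsilon\le g\le2G_x}\frac{l_x(g)}g,\ \frac2{r_y},\ \frac{3S_0}\Delta\Big\}.$$

*Then $\tau\le16\kappa\Delta/(r\epsilon)$, and $\|\nabla\Phi(x_t)\|\le3\epsilon$ for every $t\ge\tau+k_\epsilon$.*

For $l_x(g)=L_0+L_1g$, this gives

$$\tau=O\Big(\frac{\kappa L_0\Delta}{\epsilon^2}+\frac{\kappa\,(L_1\Delta+\Delta/r_y+S_0)}{\epsilon}\Big).\tag{6}$$

#### 4.1.3. Lower Bounds

Below, $c_1$ and $c_2$ denote a sufficiently small and a sufficiently large absolute constant.

**Theorem 4.7.** *Suppose that $l_y(0)\ge c_2\mu$, that $\mu\le l_x(0)\le l_y(0)^2/\mu$, and that $l_x(0)\Delta\ge c_2\epsilon^2$. There is an unconstrained, $l_x$-$l_y$-smooth, $\mu$-strongly concave problem with $y_0=y^*(x_0)$, $\Phi(x_0)-\Phi^*\le\Delta$ and $\|v_0\|\le c_2\epsilon$ that has the following property. For all sequences $h_t\in\mathbb R$ and $\eta_{y,t}\in[0,2/l_y(0)]$, the iterates*

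$$x_{t+1}=x_t-h_tv_t,\qquad y_{t+1}=y_t+\eta_{y,t}u_t$$

*satisfy*

$$\|\nabla\Phi(x_t)\|>\epsilon\qquad\text{for all }t\le c_1\frac{l_x(0)\,l_y(0)\,\Delta}{\mu\epsilon^2}.$$

The instance is fixed before the stepsizes are chosen. Zero steps are allowed, so the theorem covers GDmax and alternating GDA. The cap $2/l_y(0)$ is the stability limit for a constant dual step.

**Corollary 4.8.** *Fix $l_x,l_y,\mu$ as in Theorem 4.7, with $l_x$ sub-quadratic, and fix $\Delta,G_0>0$. Consider the unconstrained problems satisfying Assumptions 4.1–4.3 with $y_0=y^*(x_0)$, $\Phi(x_0)-\Phi^*\le\Delta$ and $\|v_0\|\le G_0$. For all sufficiently small $\epsilon$, the best worst-case complexity of (2), over all rules for $S_t$ and all $0<\eta_y\le2/l_y(0)$, is*

$$\Theta\Big(\frac{l_x(0)\,l_y(0)\,\Delta}{\mu\epsilon^2}\Big),$$

*with absolute implied constants.*

The next theorem shows that the square root in Corollary 4.5 cannot be removed.

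**Theorem 4.9.** *Let $0<\eta\le\epsilon/L$ and $L\Delta\ge c_2\epsilon^2$. There is a convex $L$-smooth $\Phi:\mathbb R\to\mathbb R$ with $\Phi(x_0)-\Phi^*\le\Delta$ such that option (2), applied to $f=\Phi(x)-\mu y^2/2$, gives*

$$|\Phi'(x_t)|>\epsilon\qquad\text{for all }t\le c_1\frac{\Delta}{\eta\epsilon}\sqrt{\ln\frac{L\Delta}{\epsilon^2}}.$$

#### 4.1.4. Analysis Results of Rules That Do Not Track

**Theorem 4.10.** *Let $l_x\equiv l_y\equiv L$, $\kappa\ge2$, $\eta_y=1/(4L)$ and $0\le\delta\le1/2$. Call a sequence of primal steps admissible if $\eta/S_t\in[(1-\delta)\bar h,(1+\delta)\bar h]$ for all $t$. Put*

$$h_\delta=\frac1{L(\kappa+\delta^2\kappa^2)}.$$

*(a) If $\bar h\le c_1h_\delta$, then $\nabla\Phi(x_t)\to0$ along (2), for every problem satisfying Assumptions 4.1–4.3 and every admissible sequence.*

*(b) If $\bar h\ge c_2h_\delta$, then on (3) there are a starting point and an admissible sequence for which $\nabla\Phi(x_t)$ is unbounded.*

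| Rule | Xian et al. (2024) | Algorithm 1 | Lower bound |
|---|---|---|---|
| (1), (4) | $O(\kappa^2\epsilon^{-2})$ | $O(\kappa\epsilon^{-2})$ | $\Omega(\kappa\epsilon^{-2})$, for every rule |
| (2) | $O(\kappa^2\epsilon^{-2}\log\frac1\epsilon)$ | $O(\kappa\epsilon^{-2}\sqrt{\log\frac1\epsilon})$ | $\Omega(\kappa\epsilon^{-2}\sqrt{\log\frac1\epsilon})$, for $\eta=O(\epsilon/\kappa)$ |

*Table 1. Leading terms as $\epsilon\to0$, omitting $\Delta$ and the smoothness constants.*

### 4.2. Sketch of Proof

Our Lyapunov function includes the normalizer as part of the state:

$$V_t=f(x_t,y_t)+\frac3\theta(D_t+K_t),\qquad K_t=\frac\eta2\Big(\frac{\|v_t\|^2}{S_t}+S_t\Big).\tag{7}$$

With $S_t$ frozen, the mixed derivative of $f$ cancels to first order in the change of $D_t+K_t$. This permits steps of order $1/\kappa$. Next, $S\mapsto\|v\|^2/S+S$ is smallest at $S=\|v\|$, so a tracking update can only lower $V_t$. The same function bounds $\|v_t\|$, which keeps the generalized smoothness under control.

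During the cooldown, with $h_t=\eta/S_t$, we follow $\|v_t\|^2+2D_t/h_{t-1}$. Strong concavity dissipates $D_t$ at least as fast as $h_t$ decays. Nonconvexity contributes only a constant factor, because the remaining steps have a small sum. Hence $v_t$ stays $O(\epsilon)$ while $D_t$ falls geometrically.

Theorem 4.7 adapts the chain of Carmon et al. (2020). As in Li et al. (2021) and Zhang et al. (2021), its links pass through the dual variable. We add a coupling that saturates, so each link takes $\Omega(\kappa)$ iterations however large the primal step is.

### 4.3. Discussion

The gradient bound of Xian et al. is the largest $G$ with $G^2\le8\kappa\,l_x(2G)(\Phi(x_0)-\Phi^*)$, so it grows with $\kappa$. Condition (4) has no such factor. For $l_x(g)=L_0+L_1g$, the iteration count they prove is at least of order $(\kappa^2L_0+\kappa^3L_1^2\Delta)\Delta\epsilon^{-2}$, and (6) improves on it by more than one power of $\kappa$. Apart from the terms in $r_y$ and $S_0$, (6) is $\kappa$ times the rate of Vankov et al. (2024) for $(L_0,L_1)$-smooth minimization.

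Our optimality claim concerns the family (2). Methods with dual acceleration fall outside it and are faster on Lipschitz smooth problems. Our results assume exact gradients and known problem constants, and we report no experiments.

## 5. Conclusion

The best rule for the primal stepsize gives Generalized GDA complexity $\Theta(\kappa\epsilon^{-2})$. A bound on the size of the steps guarantees convergence only at scale $\kappa^{-2}$. Steps of order $\kappa^{-1}$ are safe when the normalizer moves toward the gradient norm, and a geometric cooldown then yields a stationary point of $\Phi$.

## A. Analysis of One Iteration

We use Danskin's identity $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$. Since $L_y\ge\mu$, we have $\theta\le1/4$.

**Lemma A.1.** *Suppose $l_x(\|\nabla_xf\|)\le L$ and $l_y(\|\nabla_yf\|)\le L'$ on the segment from $z$ to $z'=z+(a,b)$. Then*

$$\nabla_xf(z')-\nabla_xf(z)=Aa+Bb,\qquad \nabla_yf(z')-\nabla_yf(z)=B^\top a-Cb,$$

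*for matrices with $\|A\|\le L$, $\|B\|\le\min\{L,L'\}$ and $\mu I\preceq C\preceq L'I$.*

*Proof.* If $f$ is $C^2$, average its Hessian over the segment. In general, do the same for mollifications of $f$. Their Hessians are averages of Hessians of $f$ near the segment. By continuity of $\nabla f$, $l_x$ and $l_y$, a subsequential limit has the stated properties. ∎

**Lemma A.2.** *Let $y\in\mathcal Y$, $u=\nabla_yf(x,y)$, $b=\Pi_{\mathcal Y}(y+\eta_yu)-y$ and $D=D(x,y)$. Then*

$$\frac{\|b\|^2}{2\eta_y}\le D,\qquad \langle u,b\rangle\le2D,\qquad \frac\mu2\|y-y^*(x)\|^2\le\Phi(x)-f(x,y)\le\frac D\theta.$$

*Proof.* The function maximized in the definition of $D$ is $1/\eta_y$-strongly concave. It vanishes at $y$ and attains its maximum at $y+b$. This gives the first inequality. The second follows from $\langle u,b\rangle=D+\|b\|^2/(2\eta_y)$.

Put $d=y^*(x)-y$. Testing with $y'=y+\theta d$ gives

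$$D\ge\theta\big(\langle u,d\rangle-\tfrac\mu2\|d\|^2\big)\ge\theta\big(\Phi(x)-f(x,y)\big).$$

The remaining inequality is strong concavity at $y^*(x)$. ∎

Now consider one step $z'=z+(a,b)$, where $a=-hv$, $h>0$, and $b$ is as in Lemma A.2. Primes denote values at $z'$. Let $M$ be the maximum of $\|\nabla_xf\|$ on $[z,z']$, and put

$$W(L)=2L^2\|a\|^2+LD.$$

**Lemma A.3.** *Suppose $\|u\|\le G_y$ and $\|a\|\le\theta r_y$.*

*(i) We have $\|u'\|\le G_y$.*

*(ii) If $\|v\|+\sqrt{W(l_x(R))}<R$, then $M<R$.*

*(iii) If $L\ge l_x(M)$, then $\|\nabla_xf-v\|^2\le W(L)$ on $[z,z']$, and*

$$D'\le\big(1-\tfrac32\theta\big)D+\langle a,v'-v\rangle+\tfrac54L\|a\|^2,\tag{8}$$

$$f(z')-f(z)\le-h\|v\|^2+\tfrac94D+L\|a\|^2.\tag{9}$$

*Proof.* (i) There is nothing to prove when $l_y$ is constant. Otherwise $b=\eta_yu$. On any initial part of the segment where $\|\nabla_yf\|\le2G_y$, the gradient $\nabla_yf$ changes by at most $L_y(\|a\|+\|b\|)\le G_y/2$. By continuity its norm never reaches $2G_y$. Lemma A.1 therefore applies with $L'=L_y$, and

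$$\|u'\|=\|(I-\eta_yC)u+B^\top a\|\le(1-\theta)G_y+\theta G_y=G_y.$$

In both cases we may take $L'=L_y$ from now on.

(ii) On any initial part of the segment where $l_x(\|\nabla_xf\|)\le L$, we have $\|B\|^2\le LL_y$. Lemmas A.1 and A.2 then give

$$\|\nabla_xf-v\|^2\le2L^2\|a\|^2+2LL_y\|b\|^2\le W(L).$$

With $L=l_x(R)$, this rules out a first point where $\|\nabla_xf\|=R$. It also proves the first claim of (iii).

(iii) The vector $u-b/\eta_y$ lies in the normal cone of $\mathcal Y$ at $y+b$. Subtracting it from $u'$ in the definition of $D'$, and then dropping the constraint, can only increase the maximum. Thus

$$
\begin{aligned}
D'&\le\frac{\|b+\eta_y(B^\top a-Cb)\|^2}{2\eta_y}\\
&\le\frac{\|b\|^2}{2\eta_y}+\langle a,Bb\rangle-\langle b,Cb\rangle+\eta_y\|B^\top a\|^2+\eta_y\|Cb\|^2\\
&\le\big(1-\tfrac32\theta\big)\frac{\|b\|^2}{2\eta_y}+\langle a,Bb\rangle+\tfrac14L\|a\|^2.
\end{aligned}
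$$

The last line uses $\eta_yC^2\preceq C/4$ and $C\succeq\mu I$. Since $\langle a,Bb\rangle=\langle a,v'-v\rangle-\langle a,Aa\rangle$, inequality (8) follows.

Integrating the gradient along the segment gives

$$f(z')-f(z)\le\langle v,a\rangle+\langle u,b\rangle+\tfrac12L\|a\|^2+\sqrt{LL_y}\,\|a\|\|b\|.$$

The last term is at most $\frac12L\|a\|^2+\frac12L_y\|b\|^2\le\frac12L\|a\|^2+\frac14D$. Together with $\langle u,b\rangle\le2D$, this proves (9). ∎

**Lemma A.4.** *In the setting of Lemma A.3(iii), let $K,K'$ be any numbers. Put $V=f(z)+3(D+K)/\theta$, define $V'$ likewise, and let $\Gamma=K'-K+\langle a,v'-v\rangle$. Then*

$$V'-V\le-h\|v\|^2-\tfrac94D+\frac4\theta L\|a\|^2+\frac3\theta\Gamma.\tag{10}$$

*If $K,K'$ are given by (7) for a tracking rule, $h=\eta/S$, and $Lh\le\theta/16$, then*

$$V'-V\le-\tfrac12h\|v\|^2-D.\tag{11}$$

*Proof.* Adding $3/\theta$ times (8) to (9), and using $1\le1/(4\theta)$, gives (10).

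The function $s\mapsto\|v'\|^2/s+s$ decreases up to $s=\|v'\|$ and increases afterwards. Because $S'$ lies between $S$ and $\|v'\|$, we get $K'\le\frac\eta2(\|v'\|^2/S+S)$. Hence

$$\Gamma\le\frac h2\|v'-v\|^2\le\frac\theta{32}\big(2L\|a\|^2+D\big).$$

Substituting this and $L\|a\|^2\le\frac\theta{16}h\|v\|^2$ into (10) gives (11). ∎

## B. Convergence Analysis of Algorithm 1

**Lemma B.1 (cooldown).** *Suppose $2\eta\le\theta r_y$ and $16\eta\,l_x(4\epsilon)\le\theta\epsilon$. If $\tau<\infty$ and $\|u_\tau\|\le G_y$, then $\|\nabla\Phi(x_t)\|\le3\epsilon$ for all $t\ge\tau+k_\epsilon$.*

*Proof.* Index the iterates by $k=t-\tau$. Put $L=l_x(4\epsilon)$ and $h_k=(1-\theta)^k\eta/\epsilon$ for $k\ge-1$. Then $Lh_0\le\theta/16\le1/64$ and $\sum_{k\ge0}Lh_k\le1/16$. Define

$$E_k=\|v_k\|^2+\frac{2D_k}{h_{k-1}}.$$

The test in Algorithm 1 gives $E_0\le3\epsilon^2$. We show by induction that $E_k\le4\epsilon^2$ and $\|u_k\|\le G_y$.

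Assume these bounds up to index $k$. Then $\|a\|\le2\epsilon h_k\le2\eta\le\theta r_y$, and

$$W(L)\le8\epsilon^2(Lh_k)^2+2\epsilon^2Lh_{k-1}<\epsilon^2.$$

Lemma A.3 gives $\|u_{k+1}\|\le G_y$ and $M<4\epsilon$. Multiply (8) by $2/h_k$ and add

$$\|v_{k+1}\|^2\le\|v_k\|^2+2\langle v_k,v_{k+1}-v_k\rangle+W(L).$$

The inner products cancel, leaving

$$E_{k+1}\le\big(1+\tfrac52Lh_k+2L^2h_k^2\big)\|v_k\|^2+\big(1-\tfrac32\theta+\tfrac12Lh_k\big)\frac{2D_k}{h_k}\le(1+3Lh_k)E_k.$$

The last step uses $(1-\theta)/h_k=1/h_{k-1}$. Thus $E_{k+1}\le3e^{3/16}\epsilon^2<4\epsilon^2$, which closes the induction.

For $k\ge k_\epsilon$, Lemma A.2 now gives

$$L^2\|y_k-y^*(x_k)\|^2\le\frac{4\epsilon^2L^2h_{k-1}}{\mu\theta}\le\frac{L}{4\mu}(1-\theta)^{k-1}\epsilon^2\le\frac{\epsilon^2}4.$$

Move from $(x_k,y_k)$ to $(x_k,y^*(x_k))$. The norm of $\nabla_xf$ starts at most $2\epsilon$. While it stays below $4\epsilon$, it changes by at most $\epsilon/2$. It therefore ends below $3\epsilon$. ∎

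In the next two proofs we let the tracking rule run forever. This does not affect the iterates up to time $\tau$. In each proof we check that $3K_0\le\theta\Delta$, so that $V_0-\Phi^*\le2\Delta$. We then prove (11) at every step, under the induction hypothesis that $V_t\le V_0$ and $\|u_t\|\le G_y$.

By Lemma A.2, $V_t-\Phi^*\ge(2D_t+3K_t)/\theta$. The induction hypothesis thus implies

$$D_t\le\theta\Delta,\qquad K_t\le\tfrac23\theta\Delta.\tag{12}$$

Once (11) holds at every step, (5) follows. Indeed, for $t<\tau$ either $\|v_t\|>\epsilon$ or $D_t>\eta\epsilon\ge\eta\epsilon^2/S_t$. So $V_t$ drops by at least $\eta\max\{\|v_t\|,\epsilon\}^2/(2S_t)$, and its total drop is at most $2\Delta$. Since (12) bounds $S_t$, inequality (5) also forces $\tau<\infty$.

**Proof of Theorem 4.4.** We have $\eta=\theta\epsilon/(16\bar L)$, and the last entry of $\bar L$ gives $3K_0\le\theta\Delta$. At a given step, $h\le\theta/(16\bar L)$ and $h\|v\|^2\le2K\le\frac43\theta\Delta$. Hence

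$$\|a\|^2\le\frac{\theta^2\Delta}{12\bar L}\le\theta^2r_y^2.$$

Put $g=\max\{\|v\|,G_x\}$ and $L=l_x(2g)$. If $g=G_x$, then $Lh\le\theta/16$ because $L\le\bar L$. Otherwise (4) gives $Lh\le h\|v\|^2/(32\Delta)\le\theta/24$. In both cases, (4) and (12) yield

$$W(L)\le2(\theta/16)^2g^2+\theta g^2/32<g^2.$$

So $M<2g$ by Lemma A.3(ii). Lemma A.4 gives (11), and Lemma A.3(i) completes the induction.

Finally, $\bar L\ge l_x(4\epsilon)$ and $\bar L^2\ge(\Delta/r_y^2)(\epsilon^2/\Delta)=\epsilon^2/r_y^2$. Both conditions of Lemma B.1 follow. ∎

**Proof of Theorem 4.6.** Here $\eta=\theta r$ and $\|a\|\le\eta\le\theta r_y/2$. Also $\eta\|v_t\|\le K_t\le\eta S_t$, so $3K_0\le\theta\Delta$.

Put $R=2\Delta/r\ge6\epsilon$. We claim that

$$64r\,l_x(g)\le g\qquad\text{for }\epsilon\le g\le R.\tag{13}$$

For $g\le2G_x$ this follows from the definition of $r$. For larger $g\le R$, inequality (4) gives $64r\,l_x(g)\le rg^2/(2\Delta)\le g$.

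At a given step, (12) and (13) give $\|v\|\le R/3$ and

$$W(l_x(R))\le2(\theta R/64)^2+\theta R^2/128<R^2/9.$$

Thus $M<R$. Put $\bar M=\max\{M,S\}\in[\epsilon,R]$ and $L=l_x(\bar M)$. By (13), $L\eta\le\theta\bar M/64$.

*Case 1: $\bar M\le4S$.* Then $Lh\le\theta/16$, and Lemma A.4 gives (11).

*Case 2: $\bar M>4S$.* Then $\bar M=M$, and Lemma A.3(iii) gives

$$\tfrac9{16}M^2\le W(L)\le2\Big(\frac{\theta M}{64}\Big)^2+\frac{\theta MD}{64\eta}.$$

Hence $\eta M\le\theta D/32$. Moreover,

$$\frac4\theta L\|a\|^2\le\frac{\eta M}{16},\qquad \Gamma\le K'+\eta\|v'-v\|\le3\eta M.$$

The last two terms of (10) therefore sum to less than $D$, and (11) holds again.

Lemma A.3(i) completes the induction. Each term in (5) is at least $\epsilon$, so $\tau\le4\Delta/(\eta\epsilon)=16\kappa\Delta/(r\epsilon)$. Lemma B.1 applies by (13) with $g=4\epsilon$. ∎

**Proof of Corollary 4.5.** Assume $\tau\ge1$. Put $g_t=\max\{1,\|v_t\|/\epsilon\}$, $s_t=S_t/\epsilon$, $A_t=\sum_{j\le t}g_j$ and $A=A_{\tau-1}\ge\tau$. Inequality (5) reads $\sum_{t<\tau}g_t^2/s_t\le N$.

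For options (1) and (3), every term is at least one.

For option (4), $s_t\le\beta s_{t-1}+(1-\beta)g_t$, so $\sum_{t<\tau}s_t\le A+s_0/(1-\beta)$. Cauchy–Schwarz gives $A^2\le N\big(A+s_0/(1-\beta)\big)$, which implies the claim.

For option (2), $s_t\le A_t/(t+1)$, so $\sum_{t<\tau}(t+1)g_t^2/A_t\le N$. Cauchy–Schwarz gives

$$\sqrt A\le\sum_{t<\tau}\frac{g_t}{\sqrt{A_t}}\le\sqrt{N(1+\ln\tau)}.$$

On the other hand, $g_t\ge1$ gives $N\ge\tau^2/(2A)$. Hence $\tau^2\le2N^2(1+\ln\tau)$, and so $\tau=O(N\sqrt{\log N})$. ∎

## C. Lower Bound for All Stepsize Rules

**Proof of Theorem 4.7.**

*Construction.* Fix two nondecreasing $C^2$ functions:

- $\psi$ equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.
- $\varphi$ is nonnegative, has compactly supported derivative, and satisfies $\varphi'\ge1$ on $[-1,6]$.

For $\xi,w\in\mathbb R^n$, with the convention $\psi(w_0)=1$, let

$$H(\xi,w)=-\sum_{i=1}^n\psi(w_{i-1})\varphi(\xi_i).$$

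The summands involve disjoint variables. So there is an absolute constant $m\ge2$ such that $\nabla H$ is $m/2$-Lipschitz and $-m/2\le\partial_{w_i}H\le0$.

Let $\chi$ be the Huber function with $\chi(0)=0$ and $\chi'(s)=\max\{-3,\min\{s,3\}\}$. Define

$$p(s,q)=\chi(q-s)+\tfrac12q^2-2\chi(s/2).$$

The function $p(s,\cdot)$ is $1$-strongly convex. Its minimizer is $q^\circ(s)=\chi'(s/2)$, and its minimum is zero. Set

$$F(\xi,w)=H(\xi,w)-m\sum_{i=1}^np(\xi_i,w_i)+\frac12\sum_{i=1}^n\min\{\xi_i,0\}^2.$$

Then $F$ is $1$-strongly concave in $w$, and $\nabla F$ is $\ell_0$-Lipschitz for an absolute constant $\ell_0\ge1$. At the origin, $\nabla_wF=0$ and $\|\nabla_\xi F\|=\varphi'(0)$.

Let $\Phi_F=\max_wF$. We have $\Phi_F(0)\le0$. Choosing $w_i=q^\circ(\xi_i)$ shows that $\Phi_F\ge-n\max\varphi$.

*The gradient is large while $\xi_n=0$.* Let $w$ maximize $F(\xi,\cdot)$. Then

$$\chi'(w_i-\xi_i)+w_i=\partial_{w_i}H/m\in[-\tfrac12,0].$$

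As a function of $w_i$, the left side has slope at least one and vanishes at $q^\circ(\xi_i)$. Therefore $q^\circ(\xi_i)-\frac12\le w_i\le q^\circ(\xi_i)$. In

$$\partial_i\Phi_F(\xi)=-\psi(w_{i-1})\varphi'(\xi_i)+m\big[\chi'(w_i-\xi_i)+q^\circ(\xi_i)\big]+\min\{\xi_i,0\},$$

the bracket is thus nonpositive.

Suppose $\xi_n=0$, and let $i$ be the first index with $\xi_i<6$. Either $i=1$ or $w_{i-1}\ge5/2$, so $\psi(w_{i-1})=1$. Consequently

$$\partial_i\Phi_F(\xi)\le-\varphi'(\xi_i)+\min\{\xi_i,0\}\le-1.\tag{14}$$

*Scaling.* Put

$$\alpha=\frac{l_x(0)}{4\ell_0^2},\qquad \sigma=\sqrt{\mu/\alpha},\qquad \lambda=\frac{2\epsilon}\alpha,\qquad n=\Big\lfloor\frac{\alpha\Delta}{4\epsilon^2\max\varphi}\Big\rfloor\ge2.$$

Let $f(x,y)=\alpha\lambda^2F(x/\lambda,\sigma y/\lambda)$, and start at the origin. This function is $\mu$-strongly concave in $y$ and satisfies the three initial conditions of the theorem. Its partial gradients have Lipschitz constants at most

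$$\ell_0(\alpha+\sqrt{\alpha\mu})\le l_x(0)\qquad\text{and}\qquad\ell_0(\sqrt{\alpha\mu}+\mu)\le l_y(0).$$

By (14), $\|\nabla\Phi(x)\|\ge2\epsilon$ whenever the last coordinate of $x$ vanishes.

*Each link is slow.* We use the coordinates $\xi=x/\lambda$ and $w=\sigma y/\lambda$. The dual update is $w^+=w+\theta_t\nabla_wF$, where $\theta_t=\mu\eta_{y,t}\le2\mu/l_y(0)\le1/m$. For every $\xi$ we have $\partial_{w_i}F\le3m-mw_i$. Hence

$$\max\{w_i^+,0\}\le\max\{w_i,0\}+6m\mu/l_y(0).$$

Let $t_i$ be the first time at which $w_i>1$, possibly infinite, and let $t_0=0$. If $i\ge2$, $w_{i-1}\le1$ and $\xi_i=w_i=0$, then $\partial_{\xi_i}F=\partial_{w_i}F=0$. So $\xi_i=w_i=0$ up to and including time $t_{i-1}$, whatever the stepsizes are. It follows that

$$t_i\ge t_{i-1}+\frac{l_y(0)}{6m\mu}.$$

Thus $\xi_n=0$ for all $t\le(n-1)l_y(0)/(6m\mu)$, which proves the theorem. ∎

**Proof of Corollary 4.8.** The instance of Theorem 4.7 belongs to the class once $c_2\epsilon\le G_0$. This gives the lower bound.

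For the upper bound, $u_0=0$, so we can choose $G_y$ with $L_y\le2l_y(0)$. We can also keep $G_x$ fixed as $\epsilon\to0$. By continuity of $l_x$ at zero,

$$\epsilon\max_{\epsilon\le g\le2G_x}l_x(g)/g\to l_x(0).$$

The other two entries of $1/r$, and $k_\epsilon$, stay bounded uniformly over the class. Now apply Theorem 4.6 with $\epsilon/3$ in place of $\epsilon$. ∎

## D. Lower Bound for the Running Average

**Proof of Theorem 4.9.** Put $\gamma=L\eta/\epsilon\le1$, $n=\Delta/(\eta\epsilon)$, $Z=\gamma n=L\Delta/\epsilon^2$ and $\ell=\ln Z$. Set

$$B=\frac n{24\ell},\qquad m=\lceil\sqrt Z/\gamma\rceil,\qquad T=\lfloor n\sqrt\ell/400\rfloor.$$

For large $Z$, uniformly in $\gamma$, we have $m\ge2$ and $\ell/4\le\ln(T/m)\le\ell$. Define

$$q(s)=\begin{cases}Bs/m,&0\le s\le m,\\[2pt] B\big(1+\frac12\ln(s/m)\big)^2,&s\ge m.\end{cases}$$

Then $q'$ is continuous and nonincreasing, while $sq'(s)$ is nondecreasing.

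For $j\ge1$, let $g_j=2+q'(j)$ and $s_j=\frac1j\sum_{i\le j}g_i$. Both sequences are nonincreasing. The sum $\sum_{i\le j}q'(i)$ equals $q(j)$ for $j\le m$, and is at least $q(j)-B/m$ for $j>m$. Hence $js_j\ge q(j)/2$.

It follows that $q'(j)^2/s_j\le2B/j$ for $j>m$. For $j\le m$ we have $s_j\ge B/m$, so $q'(j)^2/s_j\le B/m$. Using $q(T)\ge B\ell^2/64$, we obtain

$$\sum_{j\le T}\frac{g_j^2}{s_j}\le\frac{8T}{s_T}+2B(1+2\ell)\le\frac{16T^2}{q(T)}+\frac n4\le\frac n2.\tag{15}$$

Let $x_0=0$ and $x_j=x_{j-1}+\eta g_j/s_j$. Prescribe $\Phi'(x_{j-1})=-\epsilon g_j$ for $1\le j\le T$, and interpolate linearly. Keep $\Phi'$ constant to the left of $x_0$. To the right of $x_{T-1}$, continue it with slope $L$.

The function $\Phi$ is convex. Between $x_{j-1}$ and $x_j$, the slope of $\Phi'$ is zero if $j<m$. If $m\le j<T$, then since $jg_j$ is nondecreasing, the slope is

$$\frac\epsilon\eta\,s_j\Big(1-\frac{g_{j+1}}{g_j}\Big)\le\frac\epsilon\eta\cdot\frac{2+B/m}{m}\le L\Big(\frac2{\sqrt Z}+\frac1{24\ell}\Big)\le L.$$

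Also $g_T\le2+B(1+\ell/2)/T$ is bounded by an absolute constant. By (15), for large $Z$,

$$\Phi(x_0)-\Phi^*\le\frac{\eta\epsilon n}2+\frac{\epsilon^2g_T^2}{2L}\le\Delta.$$

By induction, option (2) produces $S_{j-1}=\epsilon s_j$ and visits exactly the points $x_0,\dots,x_{T-1}$. At each of them $|\Phi'|\ge2\epsilon$. ∎

## E. Analysis of Fluctuating Stepsizes

**Proof of Theorem 4.10(a).** Apply (10) with $K=\bar h\|v\|^2/2$, and write $e=v'-v$. Young's inequality gives

$$\Gamma=(\bar h-h)\langle v,e\rangle+\frac{\bar h}2\|e\|^2\le\frac{\theta\bar h}{48}\|v\|^2+\bar h\Big(\frac12+\frac{12\delta^2}\theta\Big)\|e\|^2.$$

Since $\bar h\le2h$ and $\|e\|^2\le W(L)$,

$$\frac3\theta\Gamma\le\frac h8\|v\|^2+L\bar h\,(6\kappa+576\delta^2\kappa^2)\big(2L\|a\|^2+D\big).$$

If $\bar h\le h_\delta/576$, the coefficient of the last bracket is at most one, and $Lh\le\theta/96$. So (10) implies (11). Since $V\ge\Phi^*$, both $v_t$ and $D_t$ tend to zero. By Lemma A.2,

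$$\|\nabla\Phi(x_t)\|\le\|v_t\|+L\sqrt{2D_t/(\mu\theta)}\to0.\qquad∎$$

**Proof of Theorem 4.10(b).** On (3), write the primal step as $\alpha_t\bar h$. Put $P=\sqrt{\bar h}\,v$, $Q=\sqrt{\eta_y}\,u$ and $\omega=\sqrt{L\bar h}/4$. The iteration becomes

$$P_{t+1}=P_t+\omega Q_t,\qquad Q_{t+1}=(1-\theta)Q_t-\alpha_t\omega P_t.$$

It suffices to make $(P_t,Q_t)$ unbounded. Indeed, $y_{t+1}=(1-\theta)y_t+x_t/8$, so bounded $x_t$ would force bounded $y_t$.

If $\omega^2>\theta$, take $\alpha_t\equiv1$. The iteration matrix has determinant $1-\theta+\omega^2>1$, so some orbit is unbounded.

Now suppose $\omega^2\le\theta$, that is, $L\bar h\le4/\kappa$. For $c_2\ge8$, the hypothesis forces $\delta^2\kappa\ge1$, and then $\omega^2\delta^2\ge c_2\theta^2/2$. Thus

$$\omega^2\le\theta\le\sqrt{2/c_2}\;\omega\delta.\tag{16}$$

In particular, $\omega$ and $\theta/\omega$ are small when $c_2$ is large.

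Take any nonzero starting point and $\alpha_0=1$. For $t\ge1$, use the rule of Example 1:

$$\alpha_t=\begin{cases}1-\delta,&|v_t|>|v_{t-1}|,\\ 1+\delta,&\text{otherwise.}\end{cases}$$

Write $P_t+iQ_t=\rho_te^{i\phi_t}$. Take the logarithm of the ratio of consecutive terms and use $\omega^2\le\theta$. With absolute implied constants,

$$\ln\frac{\rho_{t+1}}{\rho_t}=\frac\omega2(1-\alpha_t)\sin2\phi_t+O(\theta),$$

$$\phi_t-\phi_{t+1}=\omega(\sin^2\phi_t+\alpha_t\cos^2\phi_t)+O(\theta)\in[\omega/3,\,2\omega].$$

Moreover,

$$P_t^2-P_{t-1}^2=\omega Q_{t-1}(P_t+P_{t-1})=\omega\rho_t^2\big(\sin2\phi_t+O(\omega)\big).$$

So $1-\alpha_t$ has the sign of $\sin2\phi_t$ unless $|\sin2\phi_t|=O(\omega)$. For all $t\ge1$, this gives

$$\ln\frac{\rho_{t+1}}{\rho_t}\ge\frac{\omega\delta}2|\sin2\phi_t|-O(\theta).$$

A passage of $\phi_t$ between consecutive multiples of $\pi/2$ takes at most $5/\omega$ iterations. The condition $|\sin2\phi|\ge1/2$ holds on a subinterval of length $\pi/3$, which contains at least $1/(2\omega)$ of these iterations. Therefore

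$$\liminf_{t\to\infty}\frac{\ln\rho_t}t\ge\frac{\omega\delta}{40}-O(\theta).$$

By (16), the right side is positive when $c_2$ is large, so the orbit grows exponentially. ∎
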